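# A Short Consistency Proof for Semi-Supervised Model Selection Based on Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short and complete proof of Kääriäinen's consistency theorem for semi-supervised cross-validation model selection. The theorem says that, under a noise condition, the error of the selected classifier converges to the Bayes error whenever one of the candidate models is consistent. The proof rests on the variance of the binomial distribution and on a two-case inequality for pairs of labels. It uses no exponential tail approximation and no separate argument for the convergence of the classifiers or of their error bounds. The same argument gives a finite-sample guarantee, and shows that the noise condition can be weakened to almost sure uniqueness of the best label.

## 1 Introduction

Cross-validation (CV) tests classifiers trained on part of the data, but the classifier that is finally used is trained on all of it. Unlabeled examples can reveal how much these classifiers differ. Kääriäinen [1] built a model selection method on this observation and showed that it is consistent. Our subject is the proof of that result, Theorem 2 of [1].

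The setting is classification with a labeled sample $S\sim D^n$ and an independent unlabeled sample $U\sim D_{\mathcal X}^m$. Here $D$ is a distribution on $\mathcal X\times\mathcal Y$ with marginal $D_{\mathcal X}$, and the number of labels is not restricted. A *model* is a learning algorithm with its parameters fixed. For possibly randomized classifiers $f$ and $g$, the *generalization error* and the *disagreement* are

$$\epsilon(f)=P(f(X)\ne Y),\qquad d(f,g)=P(f(X)\ne g(X)).$$

These probabilities refer to a fresh example $(X,Y)\sim D$ and to any independent randomization used in prediction. For learned classifiers they are therefore functions of the training data. All sets and functions are taken to be measurable.

The only earlier proof we know is the sketch in [1], which goes through three limit statements. First, the law of large numbers and a Chernoff approximation show that the selection criterion does not underestimate the error in the limit. Second, the classifiers of a consistent model converge in $d$ to the Bayes classifier. Third, the criterion of such a model converges to the Bayes error.

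In our proof, one variance bound does the work of both the law of large numbers and the Chernoff approximation. One pointwise inequality then bounds the disagreement from both sides. The theorem follows from a single chain of inequalities that holds at every sample size. No result from the literature is assumed, not even the validity of the error bound that the method minimizes.

The plan of comparing the criterion with its population value comes from [1], and the individual inequalities have precedents as well. The lower bound in Lemma 2 is the derandomization inequality behind [2, 3]. The upper bound is a two-classifier form of the margin inequality used in [1] and by Massart and Nédélec [4]. The variance argument in Lemma 1 is the classical way of comparing a quantile with a mean; see O'Cinneide [5]. Comparing empirical and population minimizers is standard [6], and so is the device of setting aside the points of small margin, which we use in Corollary 1; see, for example, [7]. Our contribution is the shorter route through these ideas and the consequences drawn from it.

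## 2 Classifiers and estimates based on cross-validation

Fix a number of folds $k\ge2$ and candidate models $1,\dots,N$. As in [1], let $k$ divide $n$. Partition $S$, independently of the data, into folds $S_1,\dots,S_k$ of size $n/k$. Model $j$ gives rise to the following objects.

- Training on $S$ gives the final classifier $f_j$.
- Training on all folds but $S_i$ gives $f_{j,i}$. The fraction of $S_i$ that it misclassifies is $\hat e_{j,i}$.
- The randomized classifier $g_j$ draws a fresh uniform index $i$ for each input and predicts with $f_{j,i}$. Hence $\epsilon(g_j)=\frac1k\sum_i\epsilon(f_{j,i})$.
- The fraction of $U$ on which $f_j$ and $g_j$ disagree is $\hat d_j$.

## 3 Model selection based on the semi-supervised bound

For a given $\ell$, let $Z_q$ be the fraction of successes in $\ell$ independent trials with success probability $q$. For $t\in\{0,1/\ell,\dots,(\ell-1)/\ell\}$ and $0<\gamma<1$, the *inverse binomial tail* $\overline{\mathrm{Bin}}(t,\ell,\gamma)$ is the solution $q$ of

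$$P(Z_q\le t)=\gamma.$$

At $t=1$ we use the usual convention $\overline{\mathrm{Bin}}(1,\ell,\gamma)=1$.

Fix confidence shares $\delta_j>0$ with $\sum_j\delta_j=\delta\le1$. The semi-supervised CV bound [2, 3] for model $j$ is

$$B_j=\frac1k\sum_{i=1}^k\overline{\mathrm{Bin}}\Big(\hat e_{j,i},\frac nk,\frac{\delta_j}{2k}\Big)+\overline{\mathrm{Bin}}\Big(\hat d_j,m,\frac{\delta_j}2\Big).$$

The method of [1] outputs $f_{j^*}$, where $j^*$ is any index minimizing $B_j$.

## 4 Consistency of the selected classifier

All limits are taken as $n\to\infty$ and $m\to\infty$, at arbitrary relative rates. Define the population value of the bound and the largest deviation from it by

$$T_j=\epsilon(g_j)+d(f_j,g_j),\qquad \Delta=\max_j|B_j-T_j|.$$

The first lemma needs no assumption on $D$ or on the models.

**Lemma 1** *With $C=\sum_j\sqrt{2/\delta_j}$, we have $\mathbb E\Delta\le C\,(k/\sqrt n+1/\sqrt m)$.*

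*Proof.* We use twice the variance bound

$$\mathbb E(Z_q-q)^2=\frac{q(1-q)}\ell\le\frac1{4\ell}.\tag{1}$$

Let $q=\overline{\mathrm{Bin}}(t,\ell,\gamma)$ with $\gamma\le1/2$. If $t<1$, the events $Z_q\le t$ and $Z_q>t$ each have probability at least $\gamma$. We have $|Z_q-q|\ge|t-q|$ on the first event if $q\ge t$, and on the second otherwise. Thus (1) gives $\gamma(t-q)^2\le1/(4\ell)$, which also holds when $t=q=1$. Substituting $t=Z_p$ and using (1) again, we get for every $p\in[0,1]$

$$\mathbb E\big|\overline{\mathrm{Bin}}(Z_p,\ell,\gamma)-p\big|\le\frac1{2\sqrt{\ell\gamma}}+\mathbb E|Z_p-p|\le\frac1{\sqrt{\ell\gamma}}.\tag{2}$$

Given $f_{j,i}$, the estimate $\hat e_{j,i}$ is distributed as $Z_p$ with $\ell=n/k$ and $p=\epsilon(f_{j,i})$. Given all the trained classifiers, $\hat d_j$ is distributed as $Z_p$ with $\ell=m$ and $p=d(f_j,g_j)$. Applying (2) conditionally to each term of $B_j$ therefore gives

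$$\mathbb E|B_j-T_j|\le\sqrt{2/\delta_j}\,\big(k/\sqrt n+1/\sqrt m\big).$$

Summing over $j$ proves the lemma. □

Let $f_{\rm bayes}(x)$ be a label $y$ maximizing $P(Y=y\mid X=x)$, and put $\epsilon^*=\epsilon(f_{\rm bayes})$. The cost of predicting $y$ at $x$ is

$$\rho_x(y)=P(Y=f_{\rm bayes}(x)\mid X=x)-P(Y=y\mid X=x)\in[0,1].$$

The *excess error* of a possibly randomized classifier $f$ is then

$$r(f)=\epsilon(f)-\epsilon^*=\mathbb E\,\rho_X(f(X)).$$

In this notation, the two assumptions of [1] are the following.

**Consistency** For at least one candidate model, the excess error of the learned classifier tends to $0$ in probability as the size of the training sample tends to infinity.

**Noise condition** There is a constant $c>0$ such that $\rho_x(y)\ge c$ whenever $y\ne f_{\rm bayes}(x)$.

**Lemma 2** *Under the noise condition, any two possibly randomized classifiers satisfy*

$$r(f)-r(g)\le d(f,g)\le\frac{r(f)+r(g)}c.$$

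*Proof.* For every $x$ and all labels $a,b$,

$$\rho_x(a)-\rho_x(b)\le I(a\ne b)\le\frac{\rho_x(a)+\rho_x(b)}c.\tag{3}$$

If $a=b$, this holds because $\rho_x\ge0$. If $a\ne b$, the left side is at most $1$, and the right side is at least $1$ because one of the two labels differs from $f_{\rm bayes}(x)$. Now put $x=X$, $a=f(X)$, $b=g(X)$ and take expectations. □

We can now prove Theorem 2 of [1].

**Theorem 1** *Under the consistency and noise conditions, $\epsilon(f_{j^*})\to\epsilon(f_{\rm bayes})$ in probability.*

*Proof.* For every model $j$,

$$r(f_{j^*})\;\le\;T_{j^*}-\epsilon^*\;\le\;T_j-\epsilon^*+2\Delta\;\le\;r(g_j)+\frac{r(f_j)+r(g_j)}c+2\Delta.\tag{4}$$

The outer inequalities are the two halves of Lemma 2, and the middle one follows from $B_{j^*}\le B_j$.

Take $j$ to be a consistent model. The classifiers $f_j$ and $f_{j,i}$ are trained on iid samples of sizes $n$ and $n-n/k$, so $r(f_j)$ and $r(g_j)=\frac1k\sum_i r(f_{j,i})$ tend to $0$ in probability. By Lemma 1, so does $\Delta$. Since $r(f_{j^*})\ge0$, the theorem follows. □

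It is remarked informally in [1] that small violations of the assumptions should do little harm. The chain (4) makes this quantitative. Let $R_j(s)$ be the expected excess error of model $j$ trained on $s$ examples, and let $n'=n-n/k$. For $c>0$, let $A_c$ be the set of points $x$ at which $\rho_x(y)<c$ for some $y\ne f_{\rm bayes}(x)$. Finally, let $\tau$ be the probability that the most likely label at $X$ is not unique.

**Corollary 1** *Without either assumption, every model $j$ and every $c>0$ satisfy*

$$\mathbb E\,r(f_{j^*})\le R_j(n')+\frac{R_j(n)+R_j(n')}c+D_{\mathcal X}(A_c)+2C\Big(\frac k{\sqrt n}+\frac1{\sqrt m}\Big).$$

*If some model is consistent, then $\limsup\mathbb E\,r(f_{j^*})\le\tau$. In particular, Theorem 1 remains true when the noise condition is replaced by $\tau=0$.*

*Proof.* Once $I(x\in A_c)$ is added to its right side, (3) holds for every distribution. This adds $D_{\mathcal X}(A_c)$ to the right side of (4). Taking expectations and applying Lemma 1 gives the stated inequality.

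For a consistent model, $R_j(s)\to0$ because excess errors are bounded. Hence $\limsup\mathbb E\,r(f_{j^*})\le D_{\mathcal X}(A_c)$ for every $c>0$. At each $x$ the label probabilities are summable, so their supremum over $y\ne f_{\rm bayes}(x)$ is attained. As $c\downarrow0$, the sets $A_c$ therefore decrease to the set of points with tied best labels, and $D_{\mathcal X}(A_c)\to\tau$. □

## 5 Conclusions

The consistency of semi-supervised CV model selection has two causes. The bound is close to its population value because a binomial proportion has small variance. The disagreement penalty is large enough to cover the effect of retraining, yet small for a good model, because two distinct labels cannot both be the Bayes label. These facts prove the theorem of [1] under its original assumptions, without any analysis of the dependence between folds or between models. The constants in the finite-sample guarantee come from second moments alone and have not been optimized.
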